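# THE WORST-CASE LIMIT OF SCORE-CDF BALANCING FOR CONFORMAL PREDICTION UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal prediction under covariate shift reweights labeled source data to resemble unlabeled target data. Doubly propagated calibration (DPC) tilts the weights until the two samples agree on a fitted conditional score CDF at $K$ thresholds. Its analysis of this step assumes feasible exact balance and well-conditioned features. We determine what balancing can achieve without either assumption. With $n$ observations per domain and $K\ge4$, the smallest expected imbalance is at most a universal multiple of
$$\int_0^{\min(1,K/n)}\frac{w^\downarrow(u)}{1+nu}\,du,$$
where $w^\downarrow$ is the decreasing rearrangement of the possibly unbounded density ratio. For every shift with a nonatomic source law, some fitted CDF attains this order. For bounded ratios, moving the oracle weights to imbalance $\varepsilon$, where $(\log n)/n\ll\varepsilon\ll n^{-1/2}$, has worst-case Kullback–Leibler cost of order $(n\varepsilon)^{-2}$. If the true conditional CDF is a combination of the fitted features with a known coefficient bound, balancing gives finite-sample coverage on average over the target sample, conditionally on the covariates. For regular score densities, its excess width is optimal in order among rules with this guarantee, in the worst case over fitted CDFs.

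## 1 INTRODUCTION

A conformal threshold computed from source scores can fail when the covariate distribution changes. Weighted conformal prediction corrects it with the density ratio (Tibshirani et al., 2019). Doubly robust prediction (DRP) adds a fitted conditional CDF of the score (Yang et al., 2024). DPC (Anonymous, 2026) also uses this CDF as a list of balance features, one for each of $K$ thresholds, and tilts the weights to match their source and target means.

A major question is how much this tilting step can accomplish. Theorems A.2–A.4 of the DPC paper assume that exact balance is feasible, and their bounds deteriorate with the number and collinearity of the features. Yet neighboring values of a CDF become collinear as the grid is refined. Under severe shift, the target mean may also lie outside the convex hull of the source features.

Existing theory largely follows two approaches. The first uses the dimension of the feature space, as in work on random convex hulls and positive quadrature (Hayakawa et al., 2021; Hayakawa, 2026; Neumayer et al., 2026). Its general error or sample-size bounds grow polynomially with the number of features. The second uses empirical-process localization (Hirshberg and Wager, 2021). The relevant class here has entropy of order $1/\eta$ at scale $\eta$, for which the usual squared critical radius is $n^{-2/3}$. More is known for indicators of half-lines, where the error is governed by gaps between sample points (see Krieg and Sonnleitner, 2024). A fitted conditional CDF, however, can depend arbitrarily on high-dimensional covariates.

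We show that monotonicity in the threshold is enough. Under a bounded density ratio, every fitted CDF can be balanced at all thresholds to order $(\log n)/n$, whereas oracle importance weights generally leave imbalance of order $n^{-1/2}$. For arbitrary shifts we obtain the integral in the abstract. A construction on binary trees shows that it is sharp separately for each nonatomic source law and each density ratio, even if signed weights are allowed.

Two further results connect this limit to DPC. We find the optimal order of the KL displacement from oracle weights under bounded shift. We also find the minimax excess width of covariate-conditionally valid calibration when the features represent the true CDF and the score densities are regular.

## 2 Notation and Background

Let $P$ and $Q$ be the source and target covariate laws on a standard Borel space. We observe source covariates and scores $(X_i,R_i)_{i\le n}$ and target covariates $(X'_j)_{j\le n}$. Write $P_n,Q_n$ for the empirical covariate laws and $\mathcal X$ for all $2n$ covariates.

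**Assumption 2.1.** The observations are independent, and $Q\ll P$ with $w=dP_{\rm tar}/dP_{\rm src}=dQ/dP$. The conditional score CDF $m^\star(\theta,x)$ is common to both domains. The fitted CDF $\widehat m$ is fixed, measurable in $x$, and a distribution function in its first argument.

Thus we condition on the fitting stage of one DPC run. Constants $c,C>0$ are universal unless a dependence is stated.

### 2.1 Score-CDF Balance

Fix a finite or countable grid of $K\le\infty$ thresholds. Let $g(x)$ consist of the intercept $1$ and the values $\widehat m(\tau,x)$ on this grid. Throughout, $1\le A\le n$ and $K\ge4A$. Define
$$\mathcal F_A=\{f=a^{\mathsf T}g:\ a\text{ finitely supported},\ \|a\|_1\le A,\ \|f\|_\infty\le1\},$$
$$D_A(p)=\sup_{f\in\mathcal F_A}\Big|\sum_{i=1}^np_if(X_i)-Q_nf\Big|,\qquad p\in\mathbb R^n.$$
Then $D_1$ is the largest imbalance of a single feature, denoted by $\mathcal I_{m,n}$ in the DPC paper. The parameter $A$ plays the role of its coefficient norm $A_{m,n}$.

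Let $S(t)=P(w>t)$, and let $w^\downarrow(u)=\int_0^\infty\mathbf 1\{u<S(t)\}\,dt$. Our rate is
$$\Gamma=\int_0^{\min(1,K/n)}\frac{w^\downarrow(u)}{1+nu/A}\,du=\frac1n\int_0^\infty\ell(nS(t))\,dt,\tag{1}$$
where $\ell(y)=A\log\{1+\min(y,K)/A\}$. Since $\ell$ is concave, $\ell(0)=0$, and $\int S=1$,
$$\Gamma\ge\ell(n)/n,\qquad\text{and}\qquad\Gamma\le(W/n)\,\ell(n/W)\ \text{ if }w\le W.\tag{2}$$

### 2.2 The Curvature Bound for Tilting

For normalized preliminary weights with imbalance $\mathcal B$, Theorem A.2 of the DPC paper bounds the KL displacement of exact tilting by $4K\mathcal B^2/\mu$. Here $\mu$ is the smallest eigenvalue of an averaged covariance matrix of the $K$ features.

The alternating sum of these ordered features, starting from the largest, lies in $[0,1]$. Its variance is at most $1/4$, so $\mu\le1/(4K)$. The bound is therefore at least $16K^2\mathcal B^2$. When $\mathcal B\asymp n^{-1/2}$, it can vanish only if $K=o(\sqrt n)$.

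## 3 The Limits of Score-CDF Balancing

We first determine the attainable imbalance (Section 3.1), then its KL cost (Section 3.2), and finally its consequences for prediction sets (Section 3.3).

### 3.1 Step 1: Determine the Smallest Imbalance

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(a) For every $\widehat m$, there are covariate-dependent weights with $w(X_i)/2\le np_i\le3w(X_i)/2$ and $\mathbb ED_A(p)\le C\Gamma$. Moreover,*
$$\mathbb E\min_{p\ge0,\ \sum p_i=1}\{D_A(p)+\|p\|_\infty\}\le C\Gamma.\tag{3}$$

*(b) For every nonatomic $P$, every $Q\ll P$, and every grid, there is a fitted CDF, allowed to depend on $n$ and $A$, such that*
$$\mathbb E\inf_{p\in\mathbb R^n}D_A(p)\ge c\Gamma.$$

For part (a), we encode the level sets of $a^{\mathsf T}g$ by the dyadic blocks on which $|a|$ has large mass. Integrating the code length over all levels charges each coefficient once per dyadic depth, which produces a single logarithm.

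For part (b), two features and the intercept isolate any root-to-leaf path in a tree of small covariate cells. With constant probability, an entire path contains no source observation. Placing the largest density ratios nearest the root produces (1). The proofs are in Appendices A and B.1.

### 3.2 Step 2: Determine the Cost of Tilting

Let $p^0_i=w(X_i)/\sum_jw(X_j)$ be the normalized oracle weights.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and $n\ge2$.*

*(a) Let $w\le W$ and $\gamma\in(0,1)$. There is $C_0=C_0(W,\gamma)$ such that the following holds for every fitted CDF and grid. If $C_0(\log n)/n\le\varepsilon\le n^{-1/2}$, then with probability at least $1-\gamma$ some probability vector $p$ satisfies*
$$D_1(p)\le\varepsilon,\qquad D_{\rm KL}(p\,\|\,p^0)\le C_0(n\varepsilon)^{-2}.$$

*(b) Let $P=Q$ be uniform on $[0,1]$, let $\widehat m(\tau,x)=\mathbf 1\{x\le\tau\}$, and use the rational grid. If $1/n\le\varepsilon\le1/(128\sqrt n)$, then with probability at least $1/2$ every probability vector with $D_1(p)\le\varepsilon$ has $D_{\rm KL}(p\,\|\,p^0)\ge c(n\varepsilon)^{-2}$.*

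For example, imbalance $n^{-3/4}$ costs only $O_{\mathbb P}(n^{-1/2})$ in KL divergence, regardless of $K$ and the curvature. On a finite grid, minimizing KL divergence subject to $D_1(p)\le\varepsilon$ is dual to exponential tilting with an $\ell_1$ penalty (Dudík et al., 2007). Smirnov and Vershynin (2025) study a related trade-off for moving sample points on the line. The proof is in Appendix B.2.

### 3.3 Step 3: Calibrate the Threshold

Let the scores lie in $[0,1]$ and fix $\alpha\in(0,1)$. Write $m^\star\in\mathcal M_A$ if every $m^\star(\theta,\cdot)$ belongs to the pointwise closure of $\mathcal F_A$. This corresponds to the zero-remainder case of Theorem A.3 in the DPC paper.

The fitted CDF need not be accurate. On a dense grid, $\mathcal M_1$ contains every CDF of the form $\int h_\theta(r)\,\widehat m(dr,x)$ with $h_\theta$ nonincreasing and $[0,1]$-valued, as step-function approximation shows. This includes unknown increasing transformations of the fitted score and the addition of independent noise.

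Call $m^\star$ *regular* if every $m^\star(\cdot,x)$ has a density on $[0,1]$ that is at least $1/4$ and is 2-Lipschitz. A *rule* uses the data and independent randomization to return thresholds $\theta_1,\dots,\theta_n\in[0,1]$ for the target points. It is *conditionally valid* at $m^\star$ if
$$\mathbb E\Big[\frac1n\sum_jm^\star(\theta_j,X'_j)\,\Big|\,\mathcal X\Big]\ge1-\alpha\quad\text{almost surely}.\tag{4}$$
It is *marginally valid* if (4) holds without conditioning. Conditioning on the design is customary in minimax linear inference (Armstrong and Kolesár, 2018).

Let $F_n(\theta)=Q_nm^\star(\theta,\cdot)$, and let $\theta^\star_n$ be its $(1-\alpha)$-quantile. The *excess* of a rule is $\mathbb E(\bar\theta-\theta_n^\star)$, where $\bar\theta=n^{-1}\sum_j\theta_j$. For absolute-residual scores, this is half the expected excess width over the oracle common threshold.

**Algorithm 1: Certified balancing**

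1. Choose a probability vector $p$ minimizing $D_A(p)+\|p\|_\infty$. Call the minimum $\widehat c$.
2. Set $\beta=1-\alpha+\widehat c$.
3. Return the common threshold $\widehat\theta=\inf\{\theta:\sum_ip_i\mathbf 1\{R_i\le\theta\}\ge\beta\}$, or $\widehat\theta=1$ if $\beta>1$.

The algorithm uses no density-ratio estimate. For $A=1$ and finite $K$, its first line is a linear program. At grid thresholds, the weighted empirical CDF minus $1-\alpha$ differs from the DRP moment by at most $D_1(p)$.

**Theorem 3.3.** *Suppose Assumption 2.1 holds.*

*(a) Algorithm 1 is conditionally valid at every $m^\star\in\mathcal M_A$. If $m^\star$ is also regular, its expected coverage is at most $1-\alpha+C\Gamma$ and its excess is at most $C\Gamma$.*

*(b) In the setting of Theorem 3.1(b), every rule that is conditionally valid at all regular members of $\mathcal M_A$ has excess at least $c_\alpha\Gamma$ at one of them.*

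Part (b) covers rules that refit, subsample, and take unions any number of times, provided all their labeled data are counted in $n$. Under bounded shift, weakening the requirement to marginal validity saves at most a factor of order $\log^2n$ in the worst case.

**Proposition 3.4.** *Let $W\ge2$, $AW\le n/\log n$, and $n\ge n_0(\alpha)$. There are a finite covariate space and a fitted CDF with the following property. Every rule that is marginally valid for all $(P,Q)$ with $w\le W$ and all regular $m^\star\in\mathcal M_A$ has excess at least $c_\alpha AW/(n\log n)$ at one such instance.*

This proposition adapts the moment-matching method of Wu and Yang (2019) and Zeng et al. (2024). The proofs are in Appendix C.

## 4 Worked Examples

Take $A=1$ and $K\ge n$. Direct integration of (1) gives the following rates.

| Shift | $\Gamma$ |
|---|---|
| None | $n^{-1}\log(1+n)$ |
| $w\in\{0,W\}$ | $(W/n)\log(1+n/W)$ |
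| $w^\downarrow(u)=(1-\kappa)u^{-\kappa}$, fixed $0<\kappa<1$ | order $n^{-(1-\kappa)}$ |

**Additive mean shift.** Let $\pi_n=\int_0^{1/n}w^\downarrow$, the power of the best level-$1/n$ test of $P$ against $Q$ from one covariate. Since $w^\downarrow(1/n)\le n\pi_n$, we have $\pi_n/2\le\Gamma\le(1+\log n)\pi_n$ for every $K\ge4$.

For $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,I)$,
$$\pi_n=\Phi\{\|\mu\|_2-\Phi^{-1}(1-1/n)\}.$$
At $n=500$, the calibration size in the DPC simulations, this is about $0.03$, $0.55$, and $0.999$ for $\|\mu\|_2=1,3,6$. At the two larger shifts, $\Gamma$ is of constant order. Good performance there calls for an explanation through additional structure, such as the nearly constant score scale in those simulations.

## 5 Discussion

The order of the fitted CDF features replaces the curvature assumption in the analysis of tilting. It yields a limit that is sharp for each shift with a nonatomic source law, and the same limit governs conditionally valid calibration in the represented model.

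The lower bounds are worst-case over fitted CDFs, so a particular smooth family may be easier to balance. Theorem 3.3 assumes representation with known $A$, whereas DPC's general coverage theorem assumes a successful run. If representation holds up to uniform error $\rho$, our proof loses $2\rho$ in coverage. Our coverage is averaged over calibration scores, and realized coverage can still fluctuate at order $n^{-1/2}$ (Pournaderi, 2026). We leave open the logarithmic gap under marginal validity and the sharp cost of balancing many regenerated CDFs with one weight vector.

## A THEORY FOR SCORE-CDF BALANCING

### A.1 An offset inequality for ordered features

The tools used here are offset symmetrization (Liang et al., 2015), tree approximation (Cohen et al., 2001), and code-length bounds (Barron and Cover, 1991).

**Lemma A.1.** *Let $\xi_i$ be independent uniform signs and let $\delta=1/11$. For any points $x_1,\dots,x_k$,*
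$$\mathbb E\sup_{f\in\mathcal F_A}\sum_{i=1}^k(\xi_i-\delta)f_+(x_i)\le C\ell(k).$$

*Proof.* If $k\le2A$, the left side is at most $k\le C\ell(k)$. Assume $k>2A$.

*Reduction.* View each feature, including the intercept, as a vector in $[0,1]^k$. Any two are ordered coordinatewise. Group them by the integer part of their coordinate sum, and replace each by a fixed member of its group. Each feature moves by less than 1 in $\ell_1$, so $f$ moves by at most $A$.

At most $\min(k,K)+1$ features remain. Allowing repetitions, list them as $g_1\le\dots\le g_J$, where $J$ is a power of two and $\min(k,K)<J\le2\min(k,K)$. At additive cost $2A$, it suffices to bound
$$\sup_{\|a\|_1\le A}\sum_i(\xi_i-\delta)\varphi_i,\qquad\varphi_i=\min\{f_a(i)_+,1\},\quad f_a=\sum_ja_jg_j.$$

*Quantization.* Put $g_0=0$ and $h_j=\sum_{l\ge j}a_l$, so that $f_a=\sum_jh_j(g_j-g_{j-1})$. At every point, the increments are nonnegative and sum to at most 1. A uniform approximation of $h$ therefore gives an equally good uniform approximation of $f_a$.

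For $\eta>0$, call a dyadic interval $I\subseteq\{1,\dots,J\}$ heavy if $|a|(I):=\sum_{j\in I}|a_j|>\eta$. Let $N(\eta)$ count the heavy intervals. Starting from the full interval, bisect heavy intervals until only light intervals and singletons remain. This gives $r\le\min\{J,N(\eta)+1\}$ pieces, on each of which $h$ varies by at most $\eta$.

On each piece, round the first value of $h/\eta$ to the nearest integer. The resulting integer step function $z$ satisfies
$$\|f_a-\eta\widetilde f_z\|_\infty\le2\eta,\qquad\widetilde f_z=\sum_jz_j(g_j-g_{j-1}).\tag{5}$$
Its $r$ jumps, including a final jump to zero, have total absolute size at most $A/\eta+r$.

*Coding.* Encode the partition by a preorder traversal with $2r-1$ bits. Encode each jump $d$ by a prefix code with at most $2\log_2(1+|d|)+2$ bits. The combined code is prefix-free and determines $z$. By concavity, its length is at most
$$4r+2r\log_2\{2+A/(\eta r)\}\le6r+2A/\eta.\tag{6}$$
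The left side is increasing in $r$.

Let $B=16/\delta$. To each codeword $\omega$ attach the set $E_\omega=\{i:\widetilde f_z(i)>B\}$, and put
$$V=\sum_\omega2^{-|\omega|}\exp\Big\{\delta\sum_{i\in E_\omega}(\xi_i-\delta/2)\Big\}.$$
Kraft's inequality and $\cosh\delta\le e^{\delta^2/2}$ give $\mathbb EV\le1$. Simultaneously for all codewords,
$$\sum_{i\in E_\omega}(\xi_i-\delta/2)\le(|\omega|+V)/\delta.\tag{7}$$

*Integration over levels.* Let $\omega(s)$ be the codeword of $a$ at precision $\eta=s/B$. By (5),
$$\{f_a>(1+2/B)s\}\subseteq E_{\omega(s)}\subseteq\{f_a>(1-2/B)s\}.$$
Hence $\psi_i=\int_0^1\mathbf 1\{i\in E_{\omega(s)}\}\,ds$ satisfies $|\psi_i-\varphi_i|\le4\varphi_i/B=\delta\varphi_i/4$. Since $|\xi_i-\delta/2|\le2$, (7) gives
$$\sum_i(\xi_i-\delta)\varphi_i\le\sum_i(\xi_i-\delta/2)\psi_i\le\frac1\delta\Big(V+\int_0^1|\omega(s)|\,ds\Big).$$

For $s<A/J$, use the left side of (6) with $r=J$. Its integral is at most $CA$. For $s\ge A/J$, use the right side with $r\le N(s/B)+1$. The term $2AB/s$ integrates to $2AB\log(J/A)$. Finally, intervals of equal depth are disjoint, so
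$$\int_0^1N(s/B)\,ds=\sum_I\min\{B|a|(I),1\}\le\sum_{d=0}^{\log_2J}\min(BA,2^d)\le CA\log(1+J/A).$$
These bounds are uniform in $a$ and total at most $C\ell(k)$. □

### A.2 Relative deviations under arbitrary shift

**Lemma A.2.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le C\Gamma$ such that, for all $f\in\mathcal F_A$,*
$$\max\{|P_n(wf_+)-Qf_+|,\ |Q_nf_+-Qf_+|\}\le\tfrac15Qf_++Z.\tag{8}$$

*Proof.* Write $\psi=wf_+$, and let $P_n'$ be an independent copy of $P_n$. For the source sample, the two quantities to bound are
$$P_n\psi-\tfrac65P\psi\qquad\text{and}\qquad\tfrac45P\psi-P_n\psi\le\tfrac45(P\psi-\tfrac65P_n\psi).$$
Their suprema are nonnegative. By Jensen's inequality, each expected supremum is at most $\mathbb E\sup_f(P_n'\psi-\frac65P_n\psi)$. Now
$$P_n'\psi-\tfrac65P_n\psi=\tfrac{11}{10}(P_n'-P_n)\psi-\tfrac1{10}(P_n'+P_n)\psi.$$
Randomly swapping paired observations bounds its expected supremum by
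$$\frac{11}{5n}\,\mathbb E\sup_f\sum_i(\xi_i-\tfrac1{11})w(X_i)f_+(X_i).$$

Write $w(X_i)=\int_0^\infty\mathbf 1\{w(X_i)>t\}\,dt$ and move the supremum inside the integral. Conditionally on the sample, apply Lemma A.1 to the $k_t$ points with $w(X_i)>t$. Concavity gives $\mathbb E\ell(k_t)\le\ell(nS(t))$, so the bound is $C\Gamma$.

The same argument with law $Q$ and weight 1 gives $C\ell(n)/n\le C\Gamma$. Let $Z$ be the sum of the four suprema. □

### A.3 Proof of Theorem 3.1(a)

We optimize over a box around the oracle weights, a device also used by Neumayer et al. (2026). Put $p_i(u)=w(X_i)(1+u_i)/n$ with $|u_i|\le1/2$. The box is compact and convex, and $\mathcal F_A$ is convex and symmetric. The minimax theorem and (8), applied to $\pm f$, give
$$\begin{aligned}\min_uD_A(p(u))&=\sup_f\{Q_nf-P_n(wf)-\tfrac12P_n(w|f|)\}\\&=\sup_f\{Q_nf_+-\tfrac32P_n(wf_+)+\tfrac12P_n(wf_-)-Q_nf_-\}\le4Z.\end{aligned}$$
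This proves the first claim.

Because $1\in\mathcal F_A$, normalizing $p$ moves it by $|\sum p_i-1|\le D_A(p)$ in $\ell_1$. If $p=0$, any probability vector is at this distance. The normalized vector $\bar p$ therefore satisfies
$$D_A(\bar p)\le2D_A(p),\qquad\|\bar p\|_\infty\le\|p\|_\infty+D_A(p).\tag{9}$$
Finally, $\mathbb E\max_iw(X_i)\le\int\min\{1,nS(t)\}\,dt\le n\Gamma/\log2$, which proves (3). □

## B Technical Derivations for Imbalance and Tilting Cost

### B.1 Proof of Theorem 3.1(b)

Paths in binary trees are a classical source of discrepancy lower bounds (see Matoušek, 1999). We realize them as CDF features and arrange their cells by density ratio.

*Cells.* Since $P$ is nonatomic, there is a map $U$, uniform under $P$, with $w=w^\downarrow(U)$ almost surely (Ryff, 1970). Put
$$k=\lceil A\rceil,\qquad b=k/(8n),\qquad u_d=(2^d-1)b.$$
Let $J\ge0$ be the largest integer with $k2^{J+1}\le\min(K,8n)$. For $0\le d\le J$, divide $\{u_d\le U<u_{d+1}\}$ into $k2^d$ cells of source mass $1/(8n)$. Assign them to the depth-$d$ vertices of $k$ complete binary trees.

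*The fitted CDF.* Number the $H=k2^J$ leaves from left to right, starting at 0. Choose grid points $t_0<\dots<t_{2H-1}$ and any real $t_{2H}>t_{2H-1}$. If the cell of $x$ has descendant leaves $l,\dots,r-1$, let $\widehat m(\cdot,x)$ put mass $1/2$ at each of $t_l$ and $t_{H+r}$. Outside all cells, use $l=r=0$. For a leaf $j$,
$$1+2\widehat m(t_j,x)-2\widehat m(t_{H+j},x)=\mathbf 1\{l\le j<r\}.\tag{10}$$
Thus the indicator of the cells on a root-to-leaf path has coefficient norm at most 5.

*Empty paths.* Suppose every path of a tree meets a cell occupied by a source observation. The first occupied cells are then the leaves of a full binary subtree containing the root. There are at most $4^{r-1}$ such subtrees with $r$ leaves. Any $r$ specified cells are all occupied with probability at most $n^r(8n)^{-r}$. The tree therefore has an empty path with probability at least
$$1-\sum_{r\ge1}4^{r-1}8^{-r}=3/4.$$

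Choose the leftmost empty path in each tree that has one, and let $G$ be the union of their cells. By (10), $\mathbf 1_G/10\in\mathcal F_A$. This function vanishes on the source sample, so $D_A(p)\ge Q_n(G)/10$ for every $p\in\mathbb R^n$. By independence of the samples,
$$\mathbb EQ_n(G)=\mathbb EQ(G)\ge\tfrac34T,\qquad T=\int_0^bw^\downarrow+b\sum_{d=1}^Jw^\downarrow(u_{d+1}).$$

*Comparison with $\Gamma$.* Maximality of $J$ gives $u_{J+1}\ge\min(1,K/n)/32$. The integrand in (1) is nonincreasing, so $\Gamma$ is at most 32 times its integral over $[0,u_{J+1}]$. The part below $u_2=3b$ is at most $3\int_0^bw^\downarrow$. For $1\le d<J$, the part over $[u_{d+1},u_{d+2}]$ is at most
$$(A/n)\log(7/3)\,w^\downarrow(u_{d+1})\le8b\,w^\downarrow(u_{d+1}).$$
Hence $\Gamma\le256T$, and
$$\mathbb EQ_n(G)\ge c\Gamma.\tag{11}$$
This proves the claim. □

### B.2 Proof of Theorem 3.2

*Upper bound.* Take $A=1$. For $0<b\le\sqrt n$, let $f^b$ denote $f$ clipped to $[-b,b]$, and define
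$$H_b(f)=\frac1b\int_0^b(|f|-s)_+\,ds=\frac{(f^b)^2}{2b}+(|f|-b)_+.$$
Since $H_b(y)/2=\max_{|u|\le1/2}(uy-bu^2)$, the minimax theorem gives
$$\Lambda:=\min_{|u_i|\le1/2}\{D_1(p(u))+bP_n(wu^2)\}=\sup_{f\in\mathcal F_1}\{Q_nf-P_n(wf)-\tfrac12P_n(wH_b(f))\}.$$

For $0\le s\le1$, the functions $(\pm f-s)/2$ belong to $\mathcal F_1$. For $s>1$, their positive parts vanish. Thus (8) yields
$$P_n(wH_b(f))\ge\tfrac45QH_b(f)-4Z,$$
$$Q_n(f-f^b)-P_n\{w(f-f^b)\}\le\tfrac25Q(|f|-b)_++8Z.$$
Consequently $\Lambda\le10Z+Y$, where
$$Y=\sup_{f\in\mathcal F_1}\Big\{Q_nf^b-P_n(wf^b)-\frac{Q\{(f^b)^2\}}{5b}\Big\}.$$

We use two results of van der Vaart and Wellner (1996). By their Theorem 2.7.5, monotone $[0,1]$-valued functions have $L_2$ bracketing entropy at most $C/\eta$ under any probability law. By their Lemma 3.4.2, a class with $L_2$ radius less than $r$ and uniform bound $b$ has expected empirical deviation at most
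$$C\Big\{\frac{\mathcal J}{\sqrt n}+\frac{b\mathcal J^2}{r^2n}\Big\},\qquad\mathcal J=\int_0^r\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta.$$

Every $f\in\mathcal F_1$ equals $\int h(t)\,\widehat m(dt,\cdot)$, where $h$ is a difference of two monotone $[0,1]$-valued functions. By positivity and Jensen's inequality, brackets for $h$ under $\int\widehat m(dt,x)\,Q(dx)$ give brackets for $f$ in $L_2(Q)$ of no larger size. Clipping preserves this property. Multiplication by $w$ maps $L_2(Q)$ to $L_2(P)$ with norm at most $\sqrt W$. Hence, for $r\le2$,
$$\mathbb E\sup_{Q\{(f^b)^2\}\le r^2}|Q_nf^b-P_n(wf^b)|\le C_W\{\sqrt{r/n}+b/(rn)\}.$$

Put $r_0=(b^2/n)^{1/3}\le1$ and $v=r_0^2/b=b^{1/3}n^{-2/3}$. At radius $2^jr_0$, the last bound is at most $2C_W2^{j/2}v$. Markov's inequality on successive shells gives
$$\mathbb P(Y>tv)\le\frac{2C_W}t+\sum_{j\ge1}\frac{2C_W2^{j/2}}{t+4^{j-1}/5}.$$
Choose $t=t(W,\gamma)\ge1$ to make this at most $\gamma/2$. Set $b=n^2\{\varepsilon/(4t)\}^3\le\sqrt n$, so that $tv=\varepsilon/4$. For $C_0$ large enough, (2) and Markov's inequality give $10Z\le\varepsilon/4$ with probability at least $1-\gamma/2$.

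On both events, $\Lambda\le\varepsilon/2$. By (9), the normalized minimizer has $D_1(\bar p)\le\varepsilon$. Also $P_nw\ge\frac23\sum p_i(u)\ge1/3$, so
$$D_{\rm KL}(\bar p\,\|\,p^0)\le\chi^2(\bar p\,\|\,p^0)=\frac{\operatorname{Var}_{p^0}(u)}{(1+\mathbb E_{p^0}u)^2}\le12P_n(wu^2)\le\frac{6\varepsilon}b=\frac{384t^3}{(n\varepsilon)^2}.$$

*Lower bound.* Divide $[0,1]$ into $k=\lfloor1/(256n\varepsilon^2)\rfloor$ equal intervals. Then $64\le k\le n$. For each interval $I$, the centered variable $n(Q_nI-P_nI)$ has variance $v\ge n/k\ge1$ and fourth moment at most $4v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt v/2$.

Thus $L=\sum_I|Q_nI-P_nI|$ has mean at least $\frac12\sqrt{k/n}$. Changing one observation changes $L$ by at most $2/n$, so the Efron–Stein inequality gives $\operatorname{Var}L\le2/n$. By Chebyshev's inequality, $L\ge\frac14\sqrt{k/n}$ with probability at least $1-32/k\ge1/2$.

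On this event, $D_1(p)\le\varepsilon$ implies
$$\|p-p^0\|_1\ge L-2k\varepsilon\ge\tfrac18\sqrt{k/n}.$$
Pinsker's inequality gives $D_{\rm KL}(p\,\|\,p^0)\ge k/(128n)\ge c(n\varepsilon)^{-2}$. □

## C Technical Derivations for Calibration

### C.1 Proof of Theorem 3.3(a)

Condition on $\mathcal X$ throughout. Put $F_p(\theta)=\sum_ip_im^\star(\theta,X_i)$. Membership in $\mathcal M_A$ gives $\|F_p-F_n\|_\infty\le D_A(p)$.

Suppose first that $\beta\le1$. Let $\widetilde R_i$ be an independent copy of $R_i$, and put $S_i=\sum_{j\ne i}p_j\mathbf 1\{R_j<R_i\}$. We have $\widetilde R_i\le\widehat\theta$ exactly when $\sum_jp_j\mathbf 1\{R_j<\widetilde R_i\}<\beta$. Without its $i$th term, this sum has the law of $S_i$. Therefore
$$\mathbb P(S_i<\beta-\|p\|_\infty)\le\mathbb P(\widetilde R_i\le\widehat\theta)\le\mathbb P(S_i<\beta).$$

Sorting the scores shows that $\sum_ip_i\mathbf 1\{S_i<t\}\ge t$ for $t\in[0,1]$. Without ties, the sum is also at most $t+\|p\|_\infty$. Since $\mathbb EF_p(\widehat\theta)=\sum_ip_i\mathbb P(\widetilde R_i\le\widehat\theta)$, the coverage gap $\Delta=F_n(\widehat\theta)-(1-\alpha)$ satisfies $\mathbb E\Delta\ge0$. For regular $m^\star$ there are no ties, and $\mathbb E\Delta\le2\widehat c$.

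Assume now that $m^\star$ is regular, and let $\widehat F_p$ be the weighted empirical CDF. Then $|\Delta|\le2\widehat c+\|\widehat F_p-F_p\|_\infty$. Symmetrization, followed by Doob's inequality along the sorted scores, gives
$$\mathbb E\|\widehat F_p-F_p\|_\infty^2\le16\sum_ip_i^2\le16\widehat c.$$
As $\widehat c\le\alpha$, we obtain $\mathbb E\Delta^2\le40\widehat c$. If instead $\beta>1$, then $\Delta=\alpha<\widehat c$, and the same bounds hold.

Let $y=\widehat\theta-\theta_n^\star$. Regularity gives $|y|\le4|\Delta|$ and $F_n'(\theta_n^\star)y\le\Delta+y^2$. Hence $\mathbb Ey\le C\widehat c$. Average over $\mathcal X$ and apply (3). □

### C.2 Proof of Theorem 3.3(b)

Consider the conditional CDFs
$$m_f(\theta,x)=\theta+\{\tfrac12-f(x)\}\theta(1-\theta),\qquad0\le\theta\le1.$$
If $|f|\le1/20$, then $m_f$ is regular. If $f$ also has coefficient norm at most $A/2$, then $m_f(\theta,\cdot)$ has coefficient norm at most $A\{\theta+\theta(1-\theta)\}\le A$, so $m_f\in\mathcal M_A$.

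Let $\theta_0$ solve $m_0(\theta_0)=1-\alpha$. Put
$$s=m_0'(\theta_0)\in[1/2,3/2],\qquad h_0=\theta_0(1-\theta_0),\qquad\eta=h_0/5\le1/20.$$
With $y=\theta-\theta_0$, we have $|\theta(1-\theta)-h_0|\le|y|$. Therefore
$$\begin{aligned}m_f(\theta,x)&=1-\alpha+sy-y^2/2-f(x)\theta(1-\theta)\\&\le1-\alpha+sy-h_0f(x)+f(x)^2/2.\end{aligned}\tag{12}$$

The set $G$ in Appendix B.1 takes finitely many values. Fix one, $G_0$, and take $f=\eta\mathbf 1_{G_0}$. Its coefficient norm is at most $5k\eta\le A/2$. On $\{G=G_0\}$, the source scores have the same conditional law under $m_f$ and $m_0$. Conditional validity at $m_f$ and (12) thus imply
$$s\,\mathbb E_{m_0}(\bar\theta-\theta_0\mid\mathcal X)\ge\tfrac12h_0\eta\,Q_n(G)$$
almost surely on that event. Under $m_0$, the oracle threshold is $\theta_0$. Summing over $G_0$, taking expectations, and using (11) proves the claim. □

### C.3 Proof of Proposition 3.4

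*A signed measure.* Let $d=\lceil3\log n\rceil$, $b=d/8$, and $a=b/(4d^2)$. Markov's polynomial inequality states that $\|\phi'\|_{[0,b]}\le(2d^2/b)\|\phi\|_{[0,b]}$ for polynomials of degree at most $d$. It implies $|\phi(0)|\le2\|\phi\|_{[a,b]}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[a,b]$ with $\|\sigma\|\le2$ and $\int\phi\,d\sigma=\phi(0)$ for all these polynomials.

Draw $\lambda$ from $|\sigma|/\|\sigma\|$, and let $\zeta\in\{\pm1\}$ be the sign of $\sigma$ at $\lambda$. Then
$$\mathbb E\zeta\ge1/2,\qquad\mathbb E\{\zeta\lambda^r(b-\lambda)^{r'}\}=0\quad(r\ge1,\ r'\ge0,\ r+r'\le d).\tag{13}$$

*Two priors.* Let $k=\lceil A\rceil$, and take independent copies $(\lambda_l,\zeta_l)_{l\le k}$. On the space $\{0,\pm1,\dots,\pm k\}$, set
$$P(l)=\lambda_l/n,\qquad P(-l)=(b-\lambda_l)/n,\qquad Q(l)=q:=Wa/n\qquad(1\le l\le k).$$
Put the remaining mass of both laws at 0. The assumptions give $kb/n\le1/2$ and $kq\le1$, so these are probability laws with $w\le W$.

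Choose grid points $t_1<\dots<t_k$. Let $\widehat m(\cdot,l)$ be a point mass at $t_l$ for $l\ge1$, and a point mass beyond $t_k$ otherwise. Under prior $\pm$, use $m_f$ with $f(l)=\pm\eta\zeta_l$ for $l\ge1$ and $f=0$ elsewhere. The coefficient norm of $f$ is at most $2k\eta\le A/2$.

*Indistinguishability.* If cells $l$ and $-l$ contain $r$ and $r'$ source observations, their likelihood factor is proportional to
$$\lambda_l^r(b-\lambda_l)^{r'}(B_0\pm\zeta_lB_1).$$
Here $B_0,B_1$ depend only on the observed scores, and $B_1=0$ when $r=0$. By (13), the two mixture likelihoods agree whenever every pair of cells contains at most $d$ observations. The complementary event has probability at most $k(eb/d)^d\le n^{-2}$. The target sample has the same law under both priors, so $|\mathbb E_+\bar\theta-\mathbb E_-\bar\theta|\le n^{-2}$.

*Excess.* Marginal validity under prior $+$ and (12) give
$$s(\mathbb E_+\bar\theta-\theta_0)\ge(h_0\eta-\eta^2)qk/2\ge h_0\eta qk/4.$$
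For the oracle, put $y=\theta_n^\star-\theta_0$ and $\bar f=Q_nf$. Since $m_0'\ge1/2$, we have $|y|\le|\bar f|/2$. The equality in (12) then gives $sy\le h_0\bar f+Q_nf^2$. Under prior $-$, the right side has expectation at most $(-h_0\eta/2+\eta^2)qk\le0$. Consequently,
$$\mathbb E_-(\bar\theta-\theta_n^\star)\ge c_\alpha qk-n^{-2}\ge c'_\alpha\frac{AW}{n\log n}$$
for $n\ge n_0(\alpha)$. Some instance in the support of prior $-$ has at least this excess. □
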